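\documentclass[onecolumn,11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\en}{\mathbf{en}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\suc}{\mathit{succ}}

\begin{document}

\title{A Short Proof of Hardness for the Successful Coalition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Coalitional Resource Game, a coalition is successful if its pooled
resources can pay for a set of goals that pleases all its members. Chitnis,
Hajiaghayi and Liaghat (AAAI 2011) proved that recognizing a successful coalition
(the SC Problem) is W[1]-hard when the parameter is the size of the coalition.

We give a simpler proof, by a reduction from Dominating Set whose correctness
takes three sentences. It also yields more: SC is W[2]-hard for this parameter,
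even if every requirement and every endowment is 0 or 1. Two supplements follow
the proof:
\begin{enumerate}
\item Six related problems are W[2]-hard or co-W[2]-hard for the same parameter.
\item SC is W[1]-hard when the parameter is the number of agents plus the number
of resources. So the FPT bound stated earlier for this case fails unless
FPT${}={}$W[1].
\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Coalitions}
An agent who cannot afford any of its goals may still reach one by pooling
resources with others. The first thing to ask about such a group is whether the
pool is large enough for everybody. This question is NP-complete~\cite{wd}, but
one could hope for an efficient algorithm when the group is small. The main
theorem of Chitnis et al.~\cite{chl} is strong evidence against that hope. Our
purpose is to give a simpler proof of it.

\subsection{Formal Model of Coalitional Resource Games}
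We work in the model of Wooldridge and Dunne~\cite{wd}. Write
$[k]=\{1,\ldots,k\}$. A \emph{Coalitional Resource Game} (CRG) $\Gamma$ consists
of
\begin{itemize}
\item finite sets $\Ag$ of \emph{agents}, $G$ of \emph{goals} and $R$ of
\emph{resources};
\item for each agent $i$, a set $G_i\subseteq G$ of goals acceptable to $i$;
\item non-negative integers $\en(i,r)$, the \emph{endowment} of agent $i$ in
resource $r$;
\item non-negative integers $\req(g,r)$, the \emph{requirement} of goal $g$ in
resource $r$.
\end{itemize}
For a \emph{coalition} $C\subseteq\Ag$ and a goal set $G'\subseteq G$, put
\[
\en(C,r)=\sum_{i\in C}\en(i,r), \qquad \req(G',r)=\sum_{g\in G'}\req(g,r).
\]
The set $G'$ \emph{satisfies} $C$ if it meets $G_i$ for every $i\in C$. It is
\emph{feasible} for $C$ if $\req(G',r)\le\en(C,r)$ for every $r\in R$. Let
$\suc(C)$ be the family of non-empty goal sets with both properties. The
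coalition is \emph{successful} if $\suc(C)\neq\emptyset$.

\section{Problem Definitions and Previous Work}
\label{sec:problems}

Our subject is the following problem.
\begin{enumerate}
\item \textsc{Successful Coalition} (SC)\\
Instance: A game $\Gamma$ together with $C\subseteq\Ag$\\
Question: Is $\suc(C)$ non-empty?
\end{enumerate}
Shrot, Aumann and Kraus~\cite{sak} began the parameterized study of SC and left
the parameter $|C|$ open. Chitnis et al.~\cite[Theorem~5.1]{chl} proved
W[1]-hardness by a reduction from \textsc{Independent Set}. Theirs is the only
earlier proof that we know of.

They applied the theorem to six further problems from~\cite{wd}. Each instance
contains a game and a coalition $C$ (two coalitions in the last problem). A
\emph{resource bound} is a function $\mathbf b:R\to\mathbb N$, and $G'$
\emph{respects} it if $\req(G',r)\le\mathbf b(r)$ for all $r$.
\begin{enumerate}
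\setcounter{enumi}{1}
\item \textsc{Necessary Resource} (NR): Given $r$, does every set in $\suc(C)$
use a positive amount of~$r$?
\item \textsc{Strictly Necessary Resource} (SNR): Given $r$, is $C$ successful
and the answer to NR YES?
\item \textsc{$(C,G_0,r)$-Optimality} (CGRO): Given $G_0\in\suc(C)$ and $r$,
does every set in $\suc(C)$ use at least as much of $r$ as $G_0$ does?
\item \textsc{R-Pareto Efficient Goal Set} (RPEGS): Given $G_0\subseteq G$, is it
true that no set in $\suc(C)$ uses at most as much as $G_0$ of every resource
and strictly less of some resource?
\item \textsc{Successful Coalition With Resource Bound} (SCRB): Given
$\mathbf b$, does some set in $\suc(C)$ respect~$\mathbf b$?
\item \textsc{Conflicting Coalitions} (CC): Given $C_1,C_2$ and $\mathbf b$, is
it true for all $A\in\suc(C_1)$ and $B\in\suc(C_2)$ that $A$ and $B$ respect
$\mathbf b$ while $A\cup B$ does not? Here $|C|$ stands for $|C_1|+|C_2|$.
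\end{enumerate}

\section{Parameterized Complexity}

A problem with parameter $k$ is \emph{fixed parameter tractable} (FPT) if it can
be solved in time $f(k)|x|^{O(1)}$ on input $x$, for a computable $f$. An
\emph{FPT-reduction} is a many-one reduction that runs in such time and bounds
the new parameter by a computable function of the old one. We have
$\mathrm{FPT}\subseteq\mathrm{W[1]}\subseteq\mathrm{W[2]}$, and both inclusions
are believed to be strict. In particular, every W[2]-hard problem is W[1]-hard.
A problem is co-W[$t$]-hard if its complement is W[$t$]-hard.

Let $H=(V,E)$ be a simple graph. A vertex $u$ \emph{dominates} $v$ if $u=v$ or
$uv\in E$, and a set is \emph{dominating} if every vertex is dominated by one of
its members. Our proofs rely only on the following basic results of Downey and
Fellows, both with parameter~$k$.
\begin{itemize}
\item \textsc{Dominating Set}, which asks whether $H$ has a dominating set of
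size at most $k$, is W[2]-complete~\cite{df1}.
\item \textsc{Independent Set} and \textsc{Clique}, which ask for $k$ pairwise
non-adjacent or pairwise adjacent vertices, are W[1]-complete~\cite{df2}.
\end{itemize}
Throughout we assume $2\le k\le|V|$, since all other instances can be decided in
polynomial time.

\section{Our Results \& Techniques}

Our main result, Theorem~\ref{thm:sc}, is that SC parameterized by $|C|$ is
W[2]-hard. It contains the theorem of~\cite{chl}, and it also shows that SC lies
outside W[1] unless $\mathrm{W[1]}=\mathrm{W[2]}$.

In~\cite{chl}, each of $k$ agents picks a vertex from a private copy of the
graph, and resources indexed by the edges force the picks to be independent. Two
agents must then be kept from picking the same vertex. So the proof first removes
isolated vertices and adjusts $k$. It then checks that an independent set gives a
feasible goal set, that the picks in a feasible goal set are distinct, and that
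they are non-adjacent. Starting from \textsc{Multicolored Independent Set} would
shorten the text, but the copying and the distinctness argument would only move
into the hardness proof of that problem.

We keep the private copies of~\cite{chl} and change what the resources measure.
A resource now counts the picks that \emph{fail} to dominate a given vertex, and
its supply is $k-1$. Repeated picks do no harm to a dominating set, so
distinctness is not needed. Neither is any preprocessing or case analysis, and
one equivalence gives both directions. Reading ``at least one hit'' as ``at most
$k-1$ misses'' is a known device. Lokshtanov, Marx and Saurabh~\cite{lms}, for
example, use it to reduce a hitting set problem to \textsc{Closest String}.

Sections~\ref{sec:related} and~\ref{sec:agr} are supplements and play no part in
the main proof. Figure~\ref{fig:summary} collects the results. We do not revisit
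the parameters $|G|$ and $|R|$.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|l|l|l|l|l|}
\hline
 & & SC, SNR & SCRB & NR, CGRO, RPEGS & CC\\ \hline
$|C|$ & stated in \cite{chl} & W[1]-hard & co-W[1]-hard & co-W[1]-hard & co-W[1]-hard\\
 & proved here & W[2]-hard & W[2]-hard & co-W[2]-hard & co-W[2]-hard\\ \hline
$|\Ag|+|R|$ & stated in \cite{chl} & FPT & FPT & FPT & open\\
 & proved here & W[1]-hard & W[1]-hard & co-W[1]-hard & co-W[1]-hard\\ \hline
\end{tabular}
\end{center}
\caption{Earlier statements and the results of this paper}
\label{fig:summary}
\end{figure}

\section{The Problem Solved in Chitnis et al.~\cite{chl}}

\begin{theorem}
\label{thm:sc}
With parameter $|C|$, SC is W[2]-hard and hence W[1]-hard. This holds even if
$C=\Ag$ and all endowments and requirements are $0$ or $1$.
\end{theorem}

\begin{proof}
Given an instance $(H,k)$ of \textsc{Dominating Set} with $H=(V,E)$, define a game
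by
\begin{itemize}
\item $C=\Ag=[k]$, \ $G=[k]\times V$, \ $G_i=\{i\}\times V$ \ and \ $R=V$;
\item $\en(1,v)=0$ and $\en(i,v)=1$ for $i\geq 2$, so that $\en(C,v)=k-1$;
\item $\req((i,u),v)=0$ if $u$ dominates $v$, and $\req((i,u),v)=1$ otherwise.
\end{itemize}
The sets $G_i$ are disjoint and discarding goals preserves feasibility, so $C$ is
successful if and only if some set $\{(1,u_1),\ldots,(k,u_k)\}$ is feasible. Each
of these $k$ goals uses $0$ or $1$ unit of resource $v$, so $k-1$ units suffice
exactly when one of them uses none, that is, when some $u_i$ dominates $v$. Thus
$C$ is successful if and only if some vertices $u_1,\ldots,u_k$, not necessarily
distinct, form a dominating set.

The game is built in polynomial time and $|C|=k$, so this is an FPT-reduction.
\end{proof}

\paragraph{Remark.}
The brevity does not depend on citing a W[2]-hard problem. With the same agents,
goals and resources, W[1]-hardness also follows from \textsc{Independent Set},
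the starting point of~\cite{chl}. Put $\en(i,v)=1$ for all $i$ and $v$, and let
$\req((i,u),v)$ be $k$ if $u=v$, $1$ if $uv\in E$, and $0$ otherwise. Then
$\{(1,u_1),\ldots,(k,u_k)\}$ uses
\[
k\cdot|\{i: u_i=v\}|+|\{i: u_iv\in E\}|
\]
of the $k$ units of $v$. If $v$ is not picked, this is at most $k$. If $v$ is
picked, it is at most $k$ exactly when $v$ is picked once and no neighbor of $v$
is picked. So $C$ is successful if and only if $H$ has an independent set of
size~$k$. Merging all edge constraints at a vertex into one inequality is a
familiar step in integer programming; see~\cite{dt}.

\section{Problems Related to Resources, Bounds and Conflicts}
\label{sec:related}

Theorem~\ref{thm:sc} carries over to the other six problems. The reductions below
are adapted from those in Sections~6--8 of~\cite{chl}.

\begin{lemma}
\label{lem:transfer}
There are polynomial-time reductions from SC, with $C$ and $R$ non-empty, to SNR,
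to SCRB, and to the complements of NR, CGRO, RPEGS and CC. They keep the agents
and the coalition, and add at most one resource.
\end{lemma}

\begin{proof}
Let $(\Gamma,C)$ be an instance of SC. Below, $r^*$ is a new resource, $g^*$ is a
new goal, and all new endowments and requirements not mentioned are $0$. In the
first five cases $\suc(C)$ does not change.
\begin{itemize}
\item SNR: Every goal requires one unit of $r^*$ and every agent owns $|G|$
units. Each set in $\suc(C)$ uses $r^*$, so the answer for $r^*$ is YES iff
$\suc(C)\ne\emptyset$.
\item SCRB: Put $\mathbf b(r)=\en(C,r)+1$. Each feasible set respects
$\mathbf b$, so the answer is YES iff $\suc(C)\ne\emptyset$.
\item NR: No goal requires $r^*$. The answer for $r^*$ is NO iff
$\suc(C)\ne\emptyset$.
\item RPEGS: Put $\req(g^*,r)=\en(C,r)+1$ for all $r$, and $G_0=\{g^*\}$. Each
feasible set uses strictly less of every resource than $G_0$, so the answer is NO
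iff $\suc(C)\ne\emptyset$.
\item CC: Put $C_1=C_2=C$ and take any $\mathbf b$. The condition fails whenever
$A=B$, so the answer is NO iff $\suc(C)\ne\emptyset$.
\item CGRO: Add $g^*$ to every $G_i$ and put $\req(g^*,r^*)=\en(i,r^*)=1$ for all
$i$. Then $G_0=\{g^*\}$ lies in $\suc(C)$. The answer for $r^*$ is NO iff some
set in $\suc(C)$ avoids $g^*$, that is, iff $C$ is successful in the original
game. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}
With parameter $|C|$,
\begin{itemize}
\item SNR and SCRB are W[2]-hard;
\item NR, CGRO, RPEGS and CC are co-W[2]-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to the games of Theorem~\ref{thm:sc}.
\end{proof}

SCRB is listed as co-W[1]-hard in~\cite{chl}. However, no non-empty goal set
respects the bound built in Lemma~7.3 there, so that construction always gives
the answer NO. We make no claim about the complement of SCRB.

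\section{Revisiting the Parameter $|\Ag|+|R|$}
\label{sec:agr}

Our main reduction uses many resources. According to~\cite{sak,chl}, SC becomes
FPT once $|R|$ is added to the parameter $|\Ag|$. The argument in~\cite{chl}
treats integer programming as FPT in the number of constraints. Lenstra's
theorem~\cite{lenstra} concerns the number of variables, however, and the program
in question has a variable for each goal. The following theorem shows that the
claim fails unless $\mathrm{FPT}=\mathrm{W[1]}$. Its proof uses the standard
vertex and edge selection scheme~\cite{fhrv} and the standard test for equality
by two opposite inequalities; compare~\cite[Section~5.2]{lsssx}.

\begin{theorem}
With parameter $|\Ag|+|R|$, and with numbers written in either unary or binary,
\begin{itemize}
\item SC, SNR and SCRB are W[1]-hard;
\item NR, CGRO, RPEGS and CC are co-W[1]-hard.
\end{itemize}
\end{theorem}

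\begin{proof}
By Lemma~\ref{lem:transfer}, whose reductions are polynomial in both encodings,
it is enough to treat SC. Let $(H,k)$ be an instance of \textsc{Clique} with
$V=[n]$. Take $C=\Ag$ in the following game.
\begin{itemize}
\item Each $i\in[k]$ is an agent, with a private goal for each $u\in V$.
\item Each pair $p=\{i,j\}\subseteq[k]$ with $i<j$ is an agent, with a private
goal for each ordered pair $(w_i,w_j)$ of adjacent vertices.
\item For each pair $p$ and each $i\in p$ there are two resources $r^+_{p,i}$ and
$r^-_{p,i}$. Agent $1$ owns $n$ units of each, and no one else owns any.
\item Goal $u$ of agent $i$ requires $u$ units of $r^+_{p,i}$ and $n-u$ units of
$r^-_{p,i}$. A goal of agent $p$ whose $i$-entry is $w_i$ requires $n-w_i$ units
of $r^+_{p,i}$ and $w_i$ units of $r^-_{p,i}$. No other goal requires these two
resources.
\end{itemize}
As before, it suffices to consider one goal per agent. Let $u_i$ be the goal of
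agent $i$. The two resources indexed by $(p,i)$ suffice exactly when
$u_i+(n-w_i)\le n$ and $(n-u_i)+w_i\le n$, that is, when $w_i=u_i$. So $C$ is
successful if and only if there are pairwise adjacent vertices $u_1,\ldots,u_k$.
All numbers are at most $n$, the construction takes polynomial time, and
$|\Ag|+|R|=k+5\binom k2$.
\end{proof}

\section{Conclusions and Directions for Future Work}

A resource with supply $k-1$ can demand that at least one of $k$ agents makes a
suitable choice. This observation is enough to prove the theorem of Chitnis et
al.\ and to raise it from W[1] to W[2]. We have proved only lower bounds. It
would be interesting to know whether SC with parameter $|C|$ belongs to W[2] when
the requirements are arbitrary binary integers.

\end{document}
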